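# On the directions needed for linear convergence of steepest descent to the whole Pareto front

Claude

*Autonomous unpublished manuscript*

**Abstract**

Front steepest descent methods update a list of non-dominated points by searching along steepest descent directions for subsets of the $m$ objectives. We study a variant with bounded stepsizes, in which every point of a backtracking search is offered to the list, and we determine which subsets it needs. Let the acceptance tolerance be halved at each iteration. Then the lists converge to the whole Pareto front on all smooth strongly convex problems if and only if all singletons are used. They converge linearly on all such problems if and only if all $2^m-1$ subsets are used. Now let all subsets be used, the level set be compact and the tolerance be small enough. For smooth convex and strongly convex problems, the number of passes through the list needed to approximate the entire front within $\varepsilon$ obeys the classical bounds of the single-objective gradient method, up to an absolute factor and an additive term of order $m4^m\log(1/\varepsilon)$. Without convexity, each pass improves every suitably normalized smooth monotone scalarization by a fraction $3/(4m)$ of the decrease guaranteed for a gradient step, up to the tolerance.

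**Keywords** Multiobjective optimization · A posteriori method · Partial descent directions · Rate of convergence

**Mathematics Subject Classification** 90C29 · 90C30 · 90C60

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

with $m\ge2$ continuously differentiable objectives. The goal is a finite set of points that represents every optimal trade-off, so that a decision maker can choose among them afterwards.

One approach is to solve many scalarized problems; see [1] for a complexity analysis in the strongly convex case. The scalarizations must then be chosen in advance. The steepest descent method of Fliege and Svaiter [7] avoids this choice and has the rates of the ordinary gradient method [8], but it returns a single point.

Cocchi, Liuzzi, Lucidi and Sciandrone [3] introduced a steepest descent method whose iterate is a list of non-dominated points. It searches along steepest descent directions for *subsets* of the objectives, and its best performing version uses all $2^m-1$ of them. They proved that limit points of linked sequences are Pareto-stationary. Lapucci and Mansueto [12] observed that the method can leave large holes in the front, and modified it accordingly. Lapucci, Mansueto and Pucci [13] proved that whole lists approach stationarity, with an iteration bound of order $\varepsilon^{-2m}$. Related bounds are known for derivative-free and high-order methods [4, 5, 15]. For list-based direct search, the convex and strongly convex cases are left open in [5].

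These results on lists concern stationarity, which a single Pareto optimal point already satisfies. They do not say whether the front is covered, or how fast. Nor do they say whether exponentially many directions serve any purpose.

We answer these questions for a variant of the methods of [3, 12]. It uses a prescribed family $\mathcal I$ of subsets, stepsizes at most $\Delta$, and acceptance tolerances $\tau_k$. It uses no weights or reference points. We measure a list $X$ by the least $E(X)$ such that every Pareto optimal point is matched by a member of $X$ up to $E(X)$ in each objective. Under the level set assumption of [3], and with Lipschitz constants always taken to be at least $1/\Delta$, we prove the following.

(i) *The family of subsets determines the type of convergence* (Theorem 4). Consider smooth strongly convex problems and $\tau_k=2^{-k}\tau_0$. If $\mathcal I$ lacks a singleton, convergence can fail. If it has all singletons but lacks some other subset, the worst-case rate is polynomial. If it has all subsets, the rate is linear. The obstruction to a linear rate holds for every acceptance rule and all stepsizes in $[0,\Delta]$ (Theorem 3).

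(ii) *With all subsets, the whole front is approached at the rates of the gradient method* (Theorem 1 and Corollary 1). For sufficiently small tolerances, $E(X_k)\le\varepsilon$ holds after

$$O\Big(\frac{LR^2}{\varepsilon}+m4^m\log\frac{2W}{\varepsilon}\Big)\qquad\text{and}\qquad O\Big((\kappa+m4^m)\log\frac{2W}{\varepsilon}\Big)$$

iterations in the convex and strongly convex cases, respectively. Here $L$ is a Lipschitz constant of the gradients, $\kappa$ is the condition number, $R$ is the diameter of the level set, and $W$ is the largest range of an objective on it. The hidden constants are absolute, and no rank condition on the Jacobian is needed.

(iii) *With all subsets, every smooth monotone scalarization is decreased at once* (Theorem 2). After normalization and up to the tolerance, the loss with respect to the guarantee for a gradient step on that scalarization is a factor $4m/3$. Convexity is not needed.

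An iteration is one pass through the list, so these bounds do not count evaluations. Evaluations are discussed in Remark 2.

Section 2 fixes the notation, and Sect. 3 describes the algorithm. Results (ii) and (iii) are proved in Sects. 4 and 5. Section 6 contains the lower bound and the classification (i). Section 7 lists the questions that remain.

## 2 Preliminaries on Pareto front approximation

We write $J(x)$ for the Jacobian of $F$, $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. The relations $\le$ and $<$ between vectors are componentwise.

**Definition 1** A point $x^*$ is *Pareto optimal* if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$. The set of such points is $P$, and $F(P)$ is the *Pareto front*. A set $X$ is *non-dominated* if no two distinct points $x,x'\in X$ satisfy $F(x')\le F(x)$.

For a nonempty $I\subseteq\{1,\dots,m\}$, the partial steepest descent direction is

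$$v^I(x)=\operatorname*{argmin}_{v\in\mathbb R^n}\ \max_{i\in I}\nabla f_i(x)^\top v+\tfrac12\|v\|^2 .$$

We put $p^I(x)=-v^I(x)$. The following facts are standard; see [7].

**Proposition 1** *The map $p^I$ is continuous, and $p^I(x)$ is the point of least norm in the convex hull of $\{\nabla f_i(x):i\in I\}$. Thus $p^I(x)=J(x)^\top\lambda^I$ for a probability vector $\lambda^I$ supported in $I$, and*

$$\nabla f_i(x)^\top p^I(x)\ge\|p^I(x)\|^2\quad\text{for all } i\in I, \tag{2}$$

*with equality whenever $\lambda^I_i>0$.*

Throughout the paper we make the compactness assumption of [3] on the starting point $x_0$. It holds automatically for strongly convex objectives.

**Assumption 1** The set $\Omega=\bigcup_{i=1}^m\{x: f_i(x)\le f_i(x_0)\}$ is compact.

We set

$$R=\operatorname{diam}\Omega,\qquad W=\max_i\Big(\max_\Omega f_i-\min_\Omega f_i\Big),\qquad G=\max_i\max_{\operatorname{conv}\Omega}\|\nabla f_i\| .$$

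Points $y\notin\Omega$ satisfy $F(x_0)<F(y)$, so $P\subseteq\Omega$. Moreover, every $y\in\mathbb R^n$ admits $x^*\in P$ with $F(x^*)\le F(y)$. To see this, replace $y$ by $x_0$ if $y\notin\Omega$, and minimize $\sum_i f_i$ over the compact set $\{x:F(x)\le F(y)\}$.

**Definition 2** For $z\in\mathbb R^m$ let $\varphi_z(x)=\max_i\,(f_i(x)-z_i)$. The *error* of a finite set $X$ is

$$E(X)=\sup_{z\in F(P)}\ \min_{x\in X}\ \varphi_z(x).$$

This is the additive $\varepsilon$-indicator of [17]. It controls both the coverage of the front and the quality of each point in the list.

**Proposition 2** *Let $X$ be non-dominated with $E(X)\le\varepsilon$. Then there are no $x\in X$ and $y\in\mathbb R^n$ with $F(y)<F(x)-\varepsilon\mathbf 1$. If all $f_i$ are $\sigma$-strongly convex, the Hausdorff distance between $X$ and $P$ is at most $\sqrt{2\varepsilon/\sigma}$.*

*Proof* Suppose that such $x,y$ exist. Take $x^*\in P$ with $F(x^*)\le F(y)$ and $x'\in X$ with $F(x')\le F(x^*)+\varepsilon\mathbf 1$. Then $F(x')<F(x)$, a contradiction.

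In the strongly convex case each $\varphi_z$ is $\sigma$-strongly convex. For $x^*\in P$, the function $\varphi_{F(x^*)}$ has minimum $0$ at $x^*$ and is at most $\varepsilon$ at a point of $X$. That point lies within $\sqrt{2\varepsilon/\sigma}$ of $x^*$. For $x\in X$, the function $\varphi_{F(x)}$ vanishes at $x$, and its minimum is at least $-\varepsilon$ by the first assertion. Its minimizer is unique, hence Pareto optimal, and lies within $\sqrt{2\varepsilon/\sigma}$ of $x$. □

## 3 An algorithm for the approximation of the whole front

Let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,m\}$. We call it *complete* if it contains all of them.

**Algorithm 1: front steepest descent with full backtracking**

```
input: x_0, a family 𝓘, Δ > 0, tolerances τ_0 ≥ τ_1 ≥ ... > 0
X_0 ← {x_0}
for k = 0, 1, ... do
    Y ← X_k
    for each x ∈ X_k and each I ∈ 𝓘 do
        v ← v^I(x),  α ← Δ
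        while α‖J(x)v‖_∞ ≥ τ_k do
            y ← x + αv                                (a trial point)
            if no x' ∈ Y satisfies F(x') ≤ F(y) + τ_k·1 then
                remove from Y every x' with F(y) ≤ F(x')
                add y to Y
            α ← α/2
    X_{k+1} ← Y
```

**Remark 1** As in [12], a search for $I$ may start from a point that is dominated with respect to the objectives in $I$. As in the extrapolation technique of [3], one search may contribute several points. Unlike in those methods, backtracking continues after a success, and every point of $X_k$ is explored even if it has already left $Y$. The acceptance test is an additive $\varepsilon$-dominance rule of the kind used for archives in [14].

**Proposition 3** *Every iteration is finite, and for every $k$:*

(i) *$X_k$ is non-dominated and $X_k\subseteq\Omega$;*

(ii) *every $x\in X_k$ admits $x'\in X_{k+1}$ with $F(x')\le F(x)$;*

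(iii) *every trial point $y$ of iteration $k$ admits $x'\in X_{k+1}$ with $F(x')\le F(y)+\tau_k\mathbf 1$;*

(iv) *$|X_k|\le(1+4W/\tau_k)^{m-1}$.*

*Proof* Each while loop ends because $\tau_k>0$. The update keeps $Y$ non-dominated, and it removes a point only when inserting one that is at least as good in every objective. This gives (ii) and (iii). By (ii), $X_k$ contains a point $x'$ with $F(x')\le F(x_0)$. Hence it contains no point outside $\Omega$.

For (iv), take distinct $x,y\in X_k$, with $y$ inserted while $x$ was in the list, and put $u=F(x)-F(y)$. Some component of $u$ exceeds $\tau_k$, because $y$ was accepted. Another is negative, because $x$ was not removed. The images of $x$ and $y$ under $(f_1-f_m,\dots,f_{m-1}-f_m)$ are therefore more than $\tau_k/2$ apart in the maximum norm. All these images lie in a cube of side $2W$, and (iv) follows. □

In particular, $\min_{X_k}U\circ F$ is nonincreasing in $k$ for every componentwise nondecreasing function $U$. Hence so is $E(X_k)$.

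## 4 Convergence analysis for the complete family

In this section $\mathcal I$ is complete and the following assumption holds.

**Assumption 2** The gradients $\nabla f_i$ are Lipschitz continuous on $\mathbb R^n$ with a constant $L\ge1/\Delta$.

Any Lipschitz constant can be enlarged to meet the last inequality. Put

$$N=2^m,\qquad M=mN^2=m4^m,\qquad T=M/L .$$

We measure the stationarity of $x$ for $\varphi_z$ by

$$D_z(x)=\varphi_z(x)-\min_{d\in\mathbb R^n}\Big\{\max_i\big(f_i(x)-z_i+\nabla f_i(x)^\top d\big)+\frac{\|d\|^2}{2T}\Big\}. \tag{3}$$

The minimizer in (3) depends on $z$ and is in general not parallel to any $v^I(x)$. However, the steepest descent trajectory of the linearized maximum consists entirely of such directions. The next proposition combines this classical observation on minimax problems [6] with the standard estimate for subgradient flows [2].

**Proposition 4** *Fix $x$ and $z$, and let $\psi(d)=\max_i(f_i(x)-z_i+\nabla f_i(x)^\top d)$. There is a polygonal path $d:[0,T]\to\mathbb R^n$, with $d(0)=0$ and fewer than $N$ pieces, such that:*

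(i) *on each piece the velocity is some $v^I(x)$, and $\psi(d(t))$ has slope $-\|v^I(x)\|^2$;*

(ii) *$\psi(d(T))\le\psi(0)-D_z(x)$.*

*Proof* At the current point of the path, let $I$ be the set of indices that attain the maximum in $\psi$, and move with velocity $v^I=v^I(x)$. By Proposition 1, $\psi$ decreases with slope $-\|v^I\|^2$ and the support of $\lambda^I$ stays active, until some index $l\notin I$ becomes active. This takes a positive, possibly infinite, time.

If it happens, then $\nabla f_l(x)^\top p^I<\|p^I\|^2$, since the $l$th term has caught up from below. The new active set $I'$ contains $l$ and the support of $\lambda^I$. Thus $p^I$ lies in the convex hull of the gradients indexed by $I'$, but by (2) it is not the point of least norm. Hence $\|p^{I'}\|<\|p^I\|$. No set can occur twice, so there are at most $N-1$ pieces.

On each piece, $p^I$ is a subgradient of $\psi$ at $d(t)$. For any $e\in\mathbb R^n$ it follows that

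$$\frac{\mathrm d}{\mathrm dt}\,\frac12\|d(t)-e\|^2=(p^I)^\top(e-d(t))\le\psi(e)-\psi(d(t))\le\psi(e)-\psi(d(T)).$$

Integration gives $\psi(d(T))\le\psi(e)+\|e\|^2/(2T)$, which is (ii). □

The algorithm cannot be assumed to follow this path. After each step, the point reached may be replaced by a dominating point with different gradients. We therefore need progress in a *single* step, measured by objective values alone. We show that a shortened copy of one piece, applied directly at $x$, enlarges the volume of the box between $F(x)$ and $z+r\mathbf 1$ by a fixed factor.

**Proposition 5** *Let $x\in X_k$, $z\in\mathbb R^m$ and $r>\varphi_z(x)$. Put $s_i=r+z_i-f_i(x)$ and $\mu=(\sum_i 1/s_i)^{-1}$. Suppose that*

$$D_z(x)\ge2m\mu\qquad\text{and}\qquad\tau_k\le\frac{\mu}{810N^2}.$$

*Then some $x'\in X_{k+1}$ satisfies $\varphi_z(x')<r$ and*

$$\sum_i\log\big(r+z_i-f_i(x')\big)\ge\sum_i\log s_i+\frac1{810N^2}.$$

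*Proof* Take the path of Proposition 4 and define

$$s_i(t)=s_i-\nabla f_i(x)^\top d(t),\qquad S(t)=\sum_i\frac{s_i(t)}{s_i}.$$

The quantity $\min_i s_i(t)=r-\psi(d(t))$ is positive and nondecreasing, and

$$\min_i s_i(t)\le\mu S(t). \tag{4}$$

At time $T$ it exceeds $D_z(x)\ge2m\mu$, so $S(T)>2m$. Since $S(0)=m$, we can cut the path at the first time when $S=2m$.

Let the remaining pieces have durations $t_j>0$ and velocities $v_j$. Put

$$\rho^j_i=-\frac{t_j\nabla f_i(x)^\top v_j}{s_i},\qquad\gamma_j=\sum_i\rho_i^j,\qquad e_j=t_j\|v_j\|^2 .$$

Then $\sum_j\gamma_j=m$ and $\sum_jt_j\le T$. The sum of the $e_j$ is the total decrease of $\psi$, which is at most $2m\mu$ by (4). Each $\rho^j$ is the difference of two nonnegative vectors whose components add up to at most $2m$, so $\|\rho^j\|\le\sqrt8\,m$.

There is an index $j$ with

$$\gamma_j\ge\frac m3\Big(\frac1N+\frac{t_j}T+\frac{e_j}{2m\mu}\Big),$$

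because the right-hand sides add up to at most $m$. Fix this index. Recalling that $T=mN^2/L$, we obtain

$$\gamma_j\ge\frac m{3N},\qquad t_j\le\frac{3N^2\gamma_j}L,\qquad e_j\le6\mu\gamma_j. \tag{5}$$

Next we choose the stepsize. Write $b=\alpha\gamma_j/t_j$ and consider the values of $\alpha$ for which

$$\frac1{270N^2}\le b\le\frac1{135N^2}. \tag{6}$$

They form an interval whose endpoints have ratio $2$. By (5), its upper endpoint is at most $1/(45L)\le\Delta$. It therefore contains a number $\alpha\in\{\Delta,\Delta/2,\Delta/4,\dots\}$. For this number,

$$b=-\alpha\sum_i\frac{\nabla f_i(x)^\top v_j}{s_i}\le\frac{\alpha\|J(x)v_j\|_\infty}{\mu}.$$

Hence $\alpha\|J(x)v_j\|_\infty\ge\mu b\ge\tau_k$, and $x+\alpha v_j$ is a trial point. Let $x'\in X_{k+1}$ be the point that Proposition 3(iii) associates with it.

By (5),

$$\frac L2\alpha^2\|v_j\|^2=\frac{Lb^2t_je_j}{2\gamma_j^2}\le9N^2b^2\mu .$$

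Put $\eta=9N^2b^2+1/(810N^2)$. The descent lemma gives

$$r+z_i-f_i(x')\ge s_i(1+u_i),\qquad\text{where}\quad u_i=\frac b{\gamma_j}\rho^j_i-\eta\frac\mu{s_i}.$$

The positive numbers $\mu/s_i$ add up to $1$, and (6) implies $\eta\le b$. Consequently

$$\sum_iu_i=b-\eta,\qquad\|u\|\le3\sqrt8\,Nb+b\le9Nb<\tfrac12 .$$

In particular $\varphi_z(x')<r$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$,

$$\sum_i\log(1+u_i)\ge b-\eta-81N^2b^2=b(1-90N^2b)-\frac1{810N^2}.$$

The concave function $b(1-90N^2b)$ equals $1/(405N^2)$ at both ends of the interval (6). This proves the assertion. □

We now combine these gains through a logarithmic potential, in the spirit of the method of centres [9] and of potential reduction methods [10]. The next theorem does not assume convexity.

**Theorem 1** *Let Assumptions 1 and 2 hold and let $\mathcal I$ be complete. Let $0<\varepsilon\le W$, and let $\omega:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing with $\omega(u)\le u$. Suppose that $\tau_{k_0}\le\omega(\varepsilon)/(1620M)$, and put*

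$$K=5000\,M\int_{\varepsilon/2}^W\frac{\mathrm du}{\omega(u)} .$$

*Then for every $z\in F(P)$ there are $k\in[k_0,k_0+K]$ and $x\in X_k$ such that either $\varphi_z(x)\le\varepsilon$, or else $D_z(x)<\omega(\varphi_z(x))$.*

*Proof* Let $k_1=k_0+\lfloor K\rfloor$. Suppose, to the contrary, that

$$\varphi_z(x)>\varepsilon\quad\text{and}\quad D_z(x)\ge\omega(\varphi_z(x))\qquad\text{for all }x\in X_k,\ k_0\le k\le k_1. \tag{7}$$

Define

$$\mu(r)=\frac{\omega(\max\{r/2,\varepsilon\})}{2m},\qquad\Lambda(r)=\int_\varepsilon^r\frac{\mathrm du}{\mu(u)},$$

$$\Psi_k=\min\Big\{\Lambda(r)-\sum_i\log\big(r+z_i-f_i(x)\big):\ x\in X_k,\ r>\varphi_z(x)\Big\}.$$

The minimum is attained. Indeed, the expression tends to $+\infty$ as $r\downarrow\varphi_z(x)$. It does so also as $r\to\infty$, because $\Lambda'(r)\ge4m/r$ for $r\ge2\varepsilon$.

Let $(x,r)$ be a minimizer for some $k\in[k_0,k_1]$, and put $s_i=r+z_i-f_i(x)$. Differentiation in $r$ gives $\sum_i1/s_i=1/\mu(r)$. Hence

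$$r-\varphi_z(x)=\min_is_i\le m\mu(r).$$

If $r>2\varepsilon$, the right-hand side is at most $r/4$. Together with (7), this shows in all cases that

$$\varphi_z(x)\ge\max\{r/2,\varepsilon\}. \tag{8}$$

By (7) and (8), $D_z(x)\ge2m\mu(r)$. Moreover $\tau_k\le\omega(\varepsilon)/(1620M)\le\mu(r)/(810N^2)$. Proposition 5 applies and gives

$$\Psi_{k+1}\le\Psi_k-\frac1{810N^2}. \tag{9}$$

It remains to bound the total decrease. Since the lists and $P$ lie in $\Omega$, all list points satisfy $|f_i(x)-z_i|\le W$. The choice $r=2W$ shows that $\Psi_{k_0}\le\Lambda(2W)-m\log W$. At a minimizer for $k_1$, relations (7) and (8) give $\varepsilon<r\le2W$. Hence $\Psi_{k_1}\ge-m\log(3W)$.

Let $H$ be the integral in the definition of $K$. Then $H\ge\log2$, and

$$\Lambda(2W)=\frac{2m\varepsilon}{\omega(\varepsilon)}+4m\int_\varepsilon^W\frac{\mathrm du}{\omega(u)}\le4mH .$$

Summing (9), we find

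$$\lfloor5000MH\rfloor\le810N^2(4mH+m\log3)\le4860MH .$$

This is false, because $140MH>1$. □

**Corollary 1** *Let Assumptions 1 and 2 hold, let $\mathcal I$ be complete and let $0<\varepsilon\le W$.*

(i) *Suppose that all $f_i$ are convex and $\tau_{k_0}\le\frac1{3240}\min\{\varepsilon/M,\ \varepsilon^2/(LR^2)\}$. Then $E(X_k)\le\varepsilon$ for all*

$$k\ge k_0+10^4\Big(\frac{2LR^2}\varepsilon+M\log\frac{2W}\varepsilon\Big).$$

(ii) *Suppose that all $f_i$ are $\sigma$-strongly convex, $\kappa=L/\sigma$, and $\tau_{k_0}\le\varepsilon/(1620\max\{\kappa,M\})$. Then $E(X_k)\le\varepsilon$ for all*

$$k\ge k_0+5000\max\{\kappa,M\}\log\frac{2W}\varepsilon .$$

*Proof* Let $z=F(x^*)$ with $x^*\in P$, and let $x\in\Omega$ satisfy $\varphi_z(x)>0$. In case (i) put $\sigma=0$. For $\beta\in[0,1]$ and $d=\beta(x^*-x)$, convexity gives

$$f_i(x)-z_i+\nabla f_i(x)^\top d\le(1-\beta)(f_i(x)-z_i)-\frac{\beta\sigma}2\|x-x^*\|^2 .$$

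Therefore

$$D_z(x)\ge\beta\varphi_z(x)+\frac\beta2\Big(\sigma-\frac\beta T\Big)\|x-x^*\|^2 .$$

In case (i), take $\beta=\min\{1,T\varphi_z(x)/R^2\}$. Then $D_z(x)\ge\omega(\varphi_z(x))$ with $\omega(u)=\min\{u/2,\ Tu^2/(2R^2)\}$. For this function, the integral in Theorem 1 is at most $2\log(2W/\varepsilon)+4R^2/(T\varepsilon)$.

In case (ii), take $\beta=\min\{1,\sigma T\}$. The same inequality follows with $\omega(u)=u\min\{1,M/\kappa\}$.

In both cases the second alternative of Theorem 1 is excluded. The conclusion follows because $K$ does not depend on $z$ and $\min_{X_k}\varphi_z$ is nonincreasing. □

With $\tau_k=2^{-k}\tau_0$, the conditions on $\tau_{k_0}$ hold for some $k_0=O(\log(1/\varepsilon))$. A single run, with no knowledge of the problem constants, then gives $E(X_k)=O(1/k)$ for convex objectives. For strongly convex objectives, Proposition 2 shows that $X_k$ converges linearly to $P$ in the Hausdorff distance.

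**Remark 2** To count evaluations in case (ii), keep $\tau_k$ constant at the largest value allowed there. By Proposition 3(iv), the lists have $O(\varepsilon^{-(m-1)})$ points. Each search has $O(\log(1/\varepsilon))$ trial points, since $\|J(x)v^I(x)\|_\infty\le G^2$. The totals are $O(\varepsilon^{-(m-1)}\log(1/\varepsilon))$ Jacobians and $O(\varepsilon^{-(m-1)}\log^2(1/\varepsilon))$ values of $F$. These constants depend on $m$, $\Delta$ and the problem.

Up to the logarithms, this is the worst-case size of the output. Take $f_i(x)=\frac12\|x\|^2-x_i$ on $\mathbb R^m$. Every probability vector $\lambda$ is Pareto optimal, being the unique minimizer of $\lambda^\top F$. If $\lambda\ge\mathbf 1/(2m)$ and $F(x)\le F(\lambda)+\varepsilon\mathbf 1$, then $\lambda^\top F(x)\ge\lambda^\top F(\lambda)$ forces $F(x)\ge F(\lambda)-2m\varepsilon\mathbf 1$. Since $f_i(\lambda)-f_j(\lambda)=\lambda_j-\lambda_i$, the point $x$ determines $\lambda$ within $O(\varepsilon)$. A set of error at most $\varepsilon$ thus needs a number of points of order at least $\varepsilon^{-(m-1)}$.

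**Remark 3** For nonconvex objectives, apply Theorem 1 with $\omega(u)=\min\{u,\varepsilon\}$ and $\varepsilon=M\zeta^2/(2L)\le W$. Then $K\le10^4LW/\zeta^2$. By minimax duality, $D_z(x)$ is the minimum over probability vectors $\lambda$ of

$$\sum_i\lambda_i\big(\varphi_z(x)-f_i(x)+z_i\big)+\frac T2\|J(x)^\top\lambda\|^2 .$$

So for each $z\in F(P)$, some point of one of the lists considered either matches $z$ within $\varepsilon$ or is approximately stationary for $\varphi_z$. In the latter case $\|J(x)^\top\lambda\|<\zeta$, and the complementarity residual is below $\varepsilon$. This differs from the criterion of [13], which asks all points of one list to be nearly Pareto-stationary.

## 5 Simultaneous descent for smooth scalarizations

We now show that the partial directions can imitate every nonnegative combination of the gradients. The proof uses a greedy decomposition along a chain of sets, similar to the one behind the Lovász extension [16].

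**Proposition 6** *Let $w\ge0$ with $\mathbf 1^\top w\le1$, and suppose that $g=J(x)^\top w\ne0$. There are a set $I$ and a number $a\in(0,1]$ such that $q=a\,p^I(x)$ satisfies*

$$g^\top q\ge\max\Big\{\|q\|^2,\ \frac{\|g\|^2}m\Big\}.$$

*Proof* Start from $w^1=w$. While $w^j\ne0$, let $I_j$ be its support, and let $a_j>0$ be the largest number for which

$$w^{j+1}=w^j-a_j\lambda^{I_j}\ge0 .$$

The supports decrease strictly, so there are at most $m$ steps. We obtain $\sum_ja_j\le1$ and $g=\sum_jq_j$, where $q_j=a_jp^{I_j}(x)$.

If $I'\subseteq I$, then $p^{I'}$ is a convex combination of gradients indexed by $I$. By (2), $(p^{I'})^\top p^I\ge0$. The vectors $q_j$ thus have pairwise nonnegative inner products, and $g^\top q_j\ge\|q_j\|^2$ for every $j$. Since $\sum_jg^\top q_j=\|g\|^2$, one of them also satisfies $g^\top q_j\ge\|g\|^2/m$. □

**Remark 4** Multiplying the two inequalities shows that the angle between $g$ and $p^I(x)$ has cosine at least $1/\sqrt m$. In the language of [11], the partial directions have cosine measure at least $1/\sqrt m$ relative to the cone of negative gradients, however degenerate that cone is. The constant is sharp. If $J(x)=\operatorname{diag}(t,t^2,\dots,t^m)$ and $t\to\infty$, each $p^I(x)$ aligns with a coordinate axis, while $g$ may be parallel to $\mathbf 1$.

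**Theorem 2** *Let Assumption 1 hold and let $\mathcal I$ be complete. Let $U:\mathbb R^m\to\mathbb R$ be continuously differentiable, with $\nabla U\ge0$ and $\mathbf 1^\top\nabla U\le1$. Suppose that the gradient of $\Phi=U\circ F$ is Lipschitz continuous on $\Omega$ with a constant $L_\Phi\ge1/\Delta$. If $x$ minimizes $\Phi$ over $X_k$, then*

$$\min_{X_{k+1}}\Phi\le\Phi(x)-\frac{3}{8mL_\Phi}\|\nabla\Phi(x)\|^2+\tau_k. \tag{10}$$

*Proof* We may assume that $g=\nabla\Phi(x)\ne0$. Apply Proposition 6 with $w=\nabla U(F(x))$, and put $x_\beta=x-\beta q/L_\Phi$. If $\beta\in[0,1]$ and the segment from $x$ to $x_\beta$ lies in $\Omega$, the descent lemma gives

$$\Phi(x_\beta)\le\Phi(x)-\Big(\beta-\frac{\beta^2}2\Big)\frac{g^\top q}{L_\Phi}. \tag{11}$$

We claim that the segment lies in $\Omega$ up to $\beta=1$. We have $\Phi(x)\le\Phi(x_0)$, and by monotonicity every point with $\Phi<\Phi(x_0)$ lies in $\Omega$. Also $\Phi(x_\beta)<\Phi(x)$ for small $\beta>0$. If equality first occurred at some $\beta\in(0,1]$, the segment up to $x_\beta$ would lie in the closed set $\Omega$, contradicting (11). This proves the claim.

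Since $a/L_\Phi\le\Delta$, there is $\beta\in(\frac12,1]$ for which $\alpha=\beta a/L_\Phi$ belongs to $\{\Delta,\Delta/2,\dots\}$. If $x_\beta=x+\alpha v^I(x)$ is a trial point, then (10) follows from (11), Proposition 3(iii) and the inequality $U(y+\tau_k\mathbf 1)\le U(y)+\tau_k$. Otherwise

$$\tau_k>\alpha\|J(x)v^I(x)\|_\infty\ge\alpha\,g^\top p^I(x)=\frac{\beta\,g^\top q}{L_\Phi}\ge\frac{\|g\|^2}{2mL_\Phi},$$

and (10) follows from Proposition 3(ii). □

The algorithm does not know $U$. The analysis may therefore use, for each Pareto optimal point, whichever scalarization is best conditioned. The following consequence covers problems with nonconvex fronts, and it contains no term exponential in $m$.

**Corollary 2** *Let $f_i=\chi_i\circ\hat f_i$, where $\chi_i:\mathbb R\to\mathbb R$ is continuously differentiable with $\chi_i'\ge1$. Let each $\hat f_i$ be $\sigma$-strongly convex with an $L$-Lipschitz gradient, $L\ge1/\Delta$. If $\mathcal I$ is complete and $\tau_k=2^{-k}\tau_0$, then*

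$$\sup_{x^*\in P}\operatorname{dist}(x^*,X_k)^2\le\frac{2(W+8\tau_0)}\sigma\Big(1-\frac{3\sigma}{4mL}\Big)^k .$$

*Proof* The functions $f_i$ and $\hat f_i$ define the same sets $\Omega$ and $P$. By convexity, each $x^*\in P$ minimizes $\Phi=\sum_iw_i\hat f_i$ for some probability vector $w$. Theorem 2 applies with $U(y)=\sum_iw_i\chi_i^{-1}(y_i)$.

Put $\delta_k=\min_{X_k}\Phi-\Phi(x^*)$ and $\vartheta=1-3\sigma/(4mL)\ge5/8$. Strong convexity gives $\|\nabla\Phi\|^2\ge2\sigma(\Phi-\Phi(x^*))$, so $\delta_{k+1}\le\vartheta\delta_k+\tau_k$. Since $\delta_0\le W$,

$$\delta_k\le\vartheta^k\Big(W+\frac{\tau_0}{\vartheta-1/2}\Big)\le\vartheta^k(W+8\tau_0).$$

Finally, $\operatorname{dist}(x^*,X_k)^2\le2\delta_k/\sigma$. □

## 6 The role of the subsets of objectives

We now show that no subset can be left out. The next result concerns all points reachable by partial descent steps of bounded stepsize. It is therefore independent of the linesearch and of the management of the list.

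**Theorem 3** *Let $m\ge2$, $\Delta>0$, and let $I_0\subseteq\{1,\dots,m\}$ be nonempty. There are quadratic objectives on $\mathbb R^{|I_0|}$ with Hessian eigenvalues in $[1/(5\Delta),1/\Delta]$, a starting point $x_0$, a point $x^*\in P$ and a constant $c>0$ with the following property. Let $x$ be obtained from $x_0$ by at most $k$ steps of the form $x\mapsto x+\alpha v^I(x)$, with arbitrary sets $I$ and arbitrary $\alpha\in[0,\Delta]$. If at most $\ell$ of these steps use $I=I_0$, then*

$$\|x-x^*\|\ge\frac{c\,5^{-\ell}}{k+1}\qquad\text{and}\qquad\varphi_{F(x^*)}(x)\ge\frac{c\,25^{-\ell}}{(k+1)^2}.$$

*Proof* Multiplying $F$ by a positive constant multiplies each $v^I$ by that constant. We may therefore assume that $\Delta=1/4$.

Put $n=|I_0|$ and write $x=(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$. For $i\in I_0$, choose affinely independent vectors $b_i\in\mathbb R^{n-1}$ with $\|b_i\|\le1$ and $\sum_{i\in I_0}b_i=0$, and put $a_i=0$. These vectors span $\mathbb R^{n-1}$, and each proper subfamily is linearly independent. For $i\notin I_0$ put $b_i=0$ and $a_i=1$. Define

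$$f_i(\xi,y)=\tfrac12\|\xi-b_i\|^2+\tfrac32(y-a_i)^2+\tfrac14\,y\,b_i^\top\xi .$$

The Hessian eigenvalues are among the numbers $1$ and $2\pm\sqrt{1+\|b_i\|^2/16}$, which lie in $[4/5,4]$. Up to a constant, the average of the $f_i$ over $I_0$ is $\frac12\|\xi\|^2+\frac32y^2$. Hence $x^*=0$ is Pareto optimal, and

$$\varphi_{F(0)}(x)\ge\tfrac12\|x\|^2. \tag{12}$$

We take $x_0=(0,1)$ and study the function

$$h(\xi,y)=y+\tfrac18\|\xi\|^2\qquad\text{on}\qquad B=\{(\xi,y):\ \|\xi\|\le2,\ |y|\le2,\ h(\xi,y)>0\}.$$

*Arbitrary steps.* Let $x\in B$, $p=p^I(x)$ and $x^+=x-\alpha p$ with $0\le\alpha\le1/4$. Write $h=h(x)$ and $h^+=h(x^+)$. Since $p$ is a convex combination of the gradients,

$$p=(p_\xi,p_y)=\Big(\xi-\big(1-\tfrac y4\big)b,\ \ 3(y-a)+\tfrac14b^\top\xi\Big),$$

where $(b,a)$ is a convex combination of the pairs $(b_i,a_i)$, $i\in I$. Thus

$$\xi^+=(1-\alpha)\xi+\alpha\big(1-\tfrac y4\big)b,\qquad y^+=(1-3\alpha)y+3\alpha\big(a-\tfrac1{12}b^\top\xi\big),$$

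which shows that $\|\xi^+\|\le2$ and $|y^+|\le2$. Using $y=h-\|\xi\|^2/8$ and $|b^\top\xi|\le2$, we find

$$\nabla h(x)^\top p=\tfrac14\|\xi\|^2+\big(3+\tfrac1{16}b^\top\xi\big)y-3a\le\tfrac{25}8h-\tfrac7{64}\|\xi\|^2-3a. \tag{13}$$

Moreover,

$$h^+=h-\alpha\nabla h(x)^\top p+\tfrac18\alpha^2\|p_\xi\|^2. \tag{14}$$

It follows that

$$h^+\ge\tfrac7{32}h\ge\tfrac15h. \tag{15}$$

In particular, $x^+\in B$.

*Directions near the origin.* We claim that there are a neighbourhood $V$ of $0$ and a constant $c_0>0$ such that, for all $x\in V\cap B$ and all $I\ne I_0$,

$$\nabla h(x)^\top p^I(x)\le0\qquad\text{or}\qquad\|p^I_\xi(x)\|\ge c_0. \tag{16}$$

There are finitely many sets $I$, so we may treat them one at a time. At the origin, $\nabla f_i=(-b_i,0)$ for $i\in I_0$ and $\nabla f_i=(0,-3)$ for $i\notin I_0$. There are three cases.

- Suppose that $I\cap I_0=\emptyset$. Then $a=1$, and (13) gives the first alternative when $h$ is small.

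- Suppose that $I\supsetneq I_0$. The gradients $\nabla f_i(0)$, $i\in I$, span $\mathbb R^n$. Since $\sum_{i\in I_0}b_i=0$, the vector $-\nabla h(0)=(0,-1)$ is a combination of them with all coefficients positive. By continuity and the spanning property, $-\nabla h(x)$ is a positive combination of the $\nabla f_i(x)$, $i\in I$, for all $x$ near $0$. Then (2) gives the first alternative.

- Suppose that $I\cap I_0$ is a nonempty proper subset of $I_0$. At the origin, $\lambda^I$ has positive weight on $I\cap I_0$. Otherwise $p^I(0)=(0,-3)$, which violates (2) for $i\in I\cap I_0$. Linear independence gives $p^I_\xi(0)\ne0$, and continuity gives the second alternative.

*Steps with $I\ne I_0$.* We show that there is a constant $C$ such that every such step from a point of $B$ satisfies

$$\frac1{h^+}\le\frac1h+C. \tag{17}$$

If $\nabla h(x)^\top p\le0$, this follows from (14). Otherwise (13) gives $\|\xi\|^2<29h$, and hence $|y|\le4h$. So there is a fixed $h_0>0$ such that $x\in V$ whenever $h<h_0$.

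If $h\ge h_0$, then (15) gives $1/h^+\le1/h+4/h_0$. If $h<h_0$, the second alternative in (16) holds. Then (13) and (14) give

$$h^+\ge h-\tfrac{25}8\alpha h+\tfrac18\alpha^2c_0^2\ge h-\frac{20h^2}{c_0^2},$$

where we have minimized over $\alpha$. Together with (15), this yields $1/h^+-1/h\le100/c_0^2$. This proves (17).

*Conclusion.* Since $h(x_0)=1$, relations (15) and (17) show that the final point satisfies $1/h(x)\le5^\ell(1+Ck)$. On $B$ we have $h(x)\le2\|x\|$. This gives the first bound, and (12) gives the second after reducing $c$. □

We can now classify all families.

**Theorem 4** *Fix $m\ge2$, $\Delta>0$, $\tau_0>0$ and a family $\mathcal I$, and run Algorithm 1 with $\tau_k=2^{-k}\tau_0$. Consider problems with strongly convex objectives and Lipschitz continuous gradients.*

(i) *If $\mathcal I$ is complete, then $E(X_k)$ converges linearly to zero for every problem and starting point.*

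(ii) *If $\mathcal I$ contains all singletons but is not complete, then $E(X_k)=O(k^{-1/2})$ for every problem and starting point. For some quadratic problem and starting point, there is $c>0$ with $E(X_k)\ge c/(k+1)^2$ for all $k$.*

(iii) *If $\mathcal I$ lacks a singleton, then $E(X_k)$ does not tend to zero for some quadratic problem and starting point.*

*Proof* Choose $L$ as in Assumption 2, and note that

$$E(X_k)\le G\sup_{x^*\in P}\operatorname{dist}(x^*,X_k). \tag{18}$$

Part (i) follows from (18) and Corollary 2, with each $\chi_i$ the identity.

Every point of $X_k$ is obtained from $x_0$ by at most $k$ steps. The lower bound in (ii) is therefore Theorem 3 with $I_0\notin\mathcal I$ and $\ell=0$.

For the upper bound, let $x^*\in P$ minimize $\Phi=w^\top F$, where $w$ is a probability vector. Put $\delta_k=\min_{X_k}\Phi-\Phi(x^*)$. We first prove that

$$\delta_{k+1}\le\delta_k-A\delta_k^2+\tau_k,\qquad A=\frac{3\sigma^2}{2LG^2}, \tag{19}$$

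where $\sigma$ is the modulus of strong convexity. Let $x$ attain $\delta_k$ and put $g=\nabla\Phi(x)$, so that $2\sigma\delta_k\le\|g\|^2\le G^2$. We may assume that $g\ne0$. Some index $i$ satisfies $g^\top\nabla f_i(x)\ge\|g\|^2$. Choose $\beta\in(\frac12,1]$ so that $\alpha=\beta\|g\|^2/(LG^2)$ belongs to $\{\Delta,\Delta/2,\dots\}$. The descent lemma gives

$$\Phi(x-\alpha\nabla f_i(x))\le\Phi(x)-\frac{3\|g\|^4}{8LG^2}.$$

If this point is a trial point, (19) follows from Proposition 3(iii). Otherwise $\tau_k>\alpha\|g\|^2\ge\|g\|^4/(2LG^2)$, and (19) follows from $\delta_{k+1}\le\delta_k$.

Suppose now that $\delta_{2k}^2>2\tau_k/A$. By monotonicity and (19), $\delta_{j+1}\le\delta_j-A\delta_j^2/2$ for $k\le j<2k$. Hence $1/\delta_{j+1}\ge1/\delta_j+A/2$ for these $j$. In all cases, therefore,

$$\delta_{2k}\le\max\Big\{\frac2{Ak},\ \sqrt{\frac{2\tau_k}A}\Big\}.$$

This bound is uniform in $x^*$. Since $\operatorname{dist}(x^*,X_k)^2\le2\delta_k/\sigma$, inequality (18) completes the proof of (ii).

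For (iii), let $\{i\}\notin\mathcal I$. Take $n=1$, $f_i(x)=x^2$, $f_j(x)=(x-1)^2$ for $j\ne i$, and $x_0=1$. Every set in $\mathcal I$ contains an index whose gradient vanishes at $x_0$. All directions are zero, so $X_k=\{1\}$ for every $k$. Since $0\in P$, we have $E(X_k)\ge1$. □

**Remark 5** Cycling through smaller families does not avoid the exponential number of directions. Suppose that iteration $k$ uses a family $\mathcal I_k$ prescribed in advance, and that $E(X_k)=O(\vartheta^k)$ on each of the $2^m-1$ problems of Theorem 3. By that theorem, each subset is used with lower asymptotic frequency at least $\log(1/\vartheta)/\log25$. Hence

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}|\mathcal I_j|\ge(2^m-1)\frac{\log(1/\vartheta)}{\log25}.$$

By Corollary 2 and (18), the complete family attains $\log(1/\vartheta)\ge3/(40m)$ on these problems. Matching this rate requires, on average, at least a constant times $2^m/m$ directions per point and iteration.

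## 7 Concluding remarks

The partial directions introduced in [3] determine how fast Algorithm 1 approaches the whole Pareto front. On smooth strongly convex problems, the singletons are exactly what it needs to guarantee convergence. The complete family is exactly what it needs to guarantee a linear rate. With that family, the leading terms of our iteration bounds for convex and strongly convex problems are those of the single-objective gradient method, with constants independent of $m$ and $n$.

Several questions remain. The upper bounds use full backtracking, and we do not claim them for the original linesearches of [3, 12]. The lower bound assumes stepsizes at most $\Delta$, so it does not cover unlimited extrapolation. It also leaves room for rules that select a few subsets adaptively at each point. The exponents in Theorem 4(ii) do not match. Finally, we do not know whether the additive term $m4^m\log(1/\varepsilon)$ in the convex case can be made polynomial in $m$.

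## References

1. Bergou, E., Diouane, Y., Kungurtsev, V.: Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979 (2020)
2. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
3. Cocchi, G., Liuzzi, G., Lucidi, S., Sciandrone, M.: On the convergence of steepest descent methods for multiobjective optimization. Comput. Optim. Appl. **77**, 1–27 (2020)
4. Cristofari, A., De Santis, M., Lucidi, S., Liuzzi, G.: Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929 (2025)
5. Custódio, A.L., Diouane, Y., Garmanjani, R., Riccietti, E.: Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. J. Optim. Theory Appl. **188**, 73–93 (2021)
6. Demyanov, V.F., Malozemov, V.N.: Introduction to Minimax. Wiley, New York (1974)
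7. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
8. Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. **34**, 949–959 (2019)
9. Huard, P.: Resolution of mathematical programming with nonlinear constraints by the method of centres. In: Abadie, J. (ed.) Nonlinear Programming. North-Holland, Amsterdam (1967)
10. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**, 373–395 (1984)
11. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev. **45**, 385–482 (2003)
12. Lapucci, M., Mansueto, P.: Improved front steepest descent for multi-objective optimization. Oper. Res. Lett. **51**, 242–247 (2023)
13. Lapucci, M., Mansueto, P., Pucci, D.: Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450 (2024)
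14. Laumanns, M., Thiele, L., Deb, K., Zitzler, E.: Combining convergence and diversity in evolutionary multiobjective optimization. Evol. Comput. **10**, 263–282 (2002)
15. Liuzzi, G., Lucidi, S.: Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594 (2025)
16. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, pp. 235–257. Springer, Berlin (1983)
17. Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C.M., Grunert da Fonseca, V.: Performance assessment of multiobjective optimizers: an analysis and review. IEEE Trans. Evol. Comput. **7**, 117–132 (2003)
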